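# Acceleration and Stability of Linear Stochastic Proximal Methods: A Sharp π²/2 Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic proximal point algorithm (SPPA) is stable for every step size, and momentum is added to it in the hope of gaining speed without losing this property. We determine how much can be gained by *linear* methods, which combine proximal steps of a fixed size $\eta$ using coefficients chosen in advance, with arbitrary memory and schedules. Suppose such a method stays bounded in mean square on every $\mu$-strongly convex least-squares problem that has an exact solution. We show that its worst-case contraction factor on deterministic $\mu$-strongly convex quadratics is then at least $(1+\eta\mu)^{-\pi^2/2}$. Hence it is at most $\pi^2/2\approx4.93$ times as fast as SPPA. The constant is sharp as $\eta\mu\to0$: it is approached by a method that evaluates each sampled proximal map at several points and never increases the distance to the solution on these problems. In the same limit, we find the whole trade-off curve between speed and rate of divergence. Finally, a stable linear method can attain the optimal Chebyshev rate if and only if $\eta\mu\ge1/3$.

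## 1. Introduction

**Background.** We consider the minimization of an average of convex losses,
$$\min_{x\in\mathbb R^p}\ f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
Given a step size $\eta>0$ and independent uniform indices $i_1,i_2,\dots$, the stochastic proximal point algorithm (SPPA) computes
$$x_t=\operatorname{prox}_{\eta f_{i_t}}(x_{t-1}).\tag{2}$$

**Stability of SPPA.** The main attraction of (2) is its tolerance to a badly chosen step size (Asi and Duchi, 2019; Schaipp et al., 2026). If the $f_i$ share a minimizer $x^\star$, the distance to $x^\star$ never increases, however large $\eta$ is. Yet SPPA can be slow. Even without sampling noise, its worst-case contraction factor on $\mu$-strongly convex problems is $1/(1+\eta\mu)$. For small $\eta\mu$, momentum improves this to $1-\Theta(\sqrt{\eta\mu})$.

**SPPA with Momentum.** Kim, Toulis and Kyrillidis (2022) asked whether both advantages can be had at once. They proposed SPPA with momentum (SPPAM), whose sampled form is
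$$x_t=\operatorname{prox}_{\eta f_{i_t}}\big(x_{t-1}+\beta(x_{t-1}-x_{t-2})\big).\tag{3}$$
In their regression experiments, SPPAM is faster than SPPA and converges over the same range of step sizes. Their theory compares the contraction factors of the two methods at a common $\eta$, and models the noise as an additive error of bounded variance. Sampling noise in regression is not of this kind, since it grows with the distance to the solution.

**Our Focus and Contributions.** We keep their comparison at a common step size, but work with sampling noise and optimize over the method. *How small can the contraction factor be made by any linear momentum scheme that remains stable?* Here "stable" means bounded in mean square on each $\mu$-strongly convex quadratic problem whose components share a minimizer. Contraction factors are measured on deterministic quadratics. Our results are as follows.

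- Every stable linear method has contraction factor at least $(1+\eta\mu)^{-\pi^2/2}$. Any faster linear method diverges on a fixed one-dimensional regression problem (Theorem 4 and Corollary 5).
- The exponent $\pi^2/2$ is sharp as $\eta\mu\to0$. We approach it with a stable method that uses one sample, and several proximal evaluations, per iteration (Theorem 6).
- In the same limit, we determine the least possible rate of divergence at every higher speed (Theorem 7).
- Stability costs nothing in the contraction factor exactly when $\eta\mu\ge1/3$ (Theorem 8).

## 2. Preliminaries

**Table 1:** Limits on momentum under noise.

| Work | Methods covered | Noise | Conclusion |
|---|---|---|---|
| Kidambi et al. (2018); Liu and Belkin (2020) | Heavy ball or Nesterov, constant parameters | Sampling | No acceleration on particular instances |
| Mohammadi et al. (2022) | Two-step, constant parameters | Additive | Trade-off between rate and variance |
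| Morwani et al. (2026) | Heavy ball and accelerated SGD, constant parameters | Sampling | Rate bounds in terms of batch size, up to constants |
| **This work** | **All linear proximal methods** | **Sampling** | **Sharp constant and trade-off curve as $\eta\mu\to0$** |

**Linear Proximal Methods.** Call $G_i(y)=y-\operatorname{prox}_{\eta f_i}(y)$ the *residual* of $f_i$ at $y$. At iteration $t\ge1$, a *linear proximal method* draws $i_t$, evaluates $G_{i_t}$ at finitely many query points, and returns $x_t$. We require that:

1. each query point is $x_0$ plus a linear combination of residuals from earlier iterations;
2. $x_t$ is $x_0$ plus a linear combination of the residuals computed so far;
3. all coefficients are real numbers fixed in advance, which may depend on $t$, $\eta$ and $\mu$.

This is a proximal version of the oblivious methods of Arjevani and Shamir (2016). It contains SPPA, SPPAM started at $x_{-1}=x_0$ with any momentum schedule, and the sampled form of the scheme of Güler (1992) at constant step size. It also allows relaxation, averaging, scheduled restarts and any number of momentum buffers.

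**Earlier Lower Bounds.** The results in Table 1 concern families with two or three constant parameters. The same is true of the divergence examples of Assran and Rabbat (2020) and the stability thresholds of Andreyev et al. (2026). They leave open whether more memory or a better schedule removes the obstruction. Devolder et al. (2014) do treat general first-order methods, but under adversarial oracle errors. Our question resembles that of Dahlquist (1963), who showed that unconditional stability limits the order of every linear multistep integrator.

**Intuition and Origin of the Tools.** Consider a scalar problem in which each sample either carries no information or nearly determines the solution. The mean error of a linear method there is given by the same polynomial as its error on deterministic problems. Stability therefore limits the size of this polynomial's coefficients in the Bernstein basis, while acceleration requires it to fall steeply near zero.

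The same tension appears in support-size estimation. The order of magnitude of our trade-off matches the exponent found there by Wu and Yang (2019), whose upper and lower constants differ. To obtain the exact curve, we adapt the potential theory of weighted and fast decreasing polynomials (Totik, 1994; Saff and Totik, 1997). Our majorant has the integral form used by Buyarov and Rakhmanov (1999), and our kernels are products of the windows of van der Maas (1954).

## 3. The Quadratic Model Case

Let $\mathcal Q_\mu$ be the class of problems (1), with any $n$ and $p$, in which
$$f_i(x)=\tfrac12(x-x^\star)^\top A_i(x-x^\star),\qquad A_i\succeq0,\qquad\frac1n\sum_iA_i\succeq\mu I .$$
Linear regression with exact labels is the rank-one case. A problem is *deterministic* if $n=1$. Throughout, we write
$$s=\eta\mu,\qquad q=\frac{s}{1+s},\qquad H_i=I-(I+\eta A_i)^{-1}.$$
Then $G_i(y)=H_i(y-x^\star)$ and $0\preceq H_i\preceq I$.

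Fix a linear proximal method. Let $\epsilon_T$ be the supremum of $\|x_T-x^\star\|/\|x_0-x^\star\|$ over the deterministic problems in $\mathcal Q_\mu$. The *contraction factor* and the *growth factor* of the method are
$$\rho=\limsup_{T\to\infty}\epsilon_T^{1/T},\qquad\gamma=\max\Big\{1,\ \sup_{\mathcal Q_\mu,\,x_0}\ \limsup_{T\to\infty}\big(\mathbb E\|x_T-x^\star\|^2\big)^{1/(2T)}\Big\}.$$
We express both in units of the rate of SPPA:
$$\rho=(1+s)^{-S},\qquad\gamma=(1+s)^{B}.$$
We call $S$ the *speed-up*. SPPA has $S=1$ and $B=0$.

The method is **stable** if $\sup_T\mathbb E\|x_T-x^\star\|^2<\infty$ for each problem in $\mathcal Q_\mu$ and each $x_0$. The bound may depend on the problem. Stability implies $B=0$. Increasing $\eta$ with the coefficients held fixed amounts to scaling up the $A_i$, so a stable method also tolerates every larger step size.

The first proposition is classical and ignores stability. All proofs are in the supplementary material.

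**Proposition 1 (Chebyshev bound).** *For each $T$ there is a real polynomial $P_T$ of degree at most $T$, with $P_T(0)=1$, such that $x_T-x^\star=P_T(H_1)(x_0-x^\star)$ on deterministic problems. Moreover,*
$$\epsilon_T=\max_{\lambda\in[q,1]}|P_T(\lambda)|\ \ge\ \rho_C^T,\qquad\text{where}\quad\rho_C=\frac{1-\sqrt q}{1+\sqrt q}.$$

The Chebyshev iteration attains $\rho_C$, which is a speed-up of about $2/\sqrt s$ for small $s$.

To test stability, we use regression on a single rare feature. For $n\ge3$ and $1\le j\le n-1$, let
$$f_i(x)=\tfrac12n\mu x^2\ \ (i\le j),\qquad f_i(x)=0\ \ (i>j),\qquad x_0=1.\tag{4}$$
This problem lies in $\mathcal Q_\mu$. We write $\mathbb E_{n,j}$ for expectation on it, and define
$$R(\lambda)=|\lambda|+|1-\lambda|,\qquad M_T=\sup_{\lambda\in\mathbb C}\frac{|P_T(\lambda)|}{R(\lambda)^T}\ \ge1 .$$

**Proposition 2 (Rare feature).** *Every linear proximal method satisfies the following.*

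*(a) If $\mathbb E\|x_T-x^\star\|^2\le M^2\|x_0-x^\star\|^2$ on all of $\mathcal Q_\mu$, then $M_T\le M$.*

*(b) $\displaystyle\limsup_TM_T^{1/T}\le\sup_{n,j}\,\limsup_T\,(\mathbb E_{n,j}|x_T|)^{1/T}\le\gamma$.*

Some acceleration is compatible with stability. Consider the relaxed heavy ball update studied by Loizou and Richtárik (2020):
$$x_t=x_{t-1}-\alpha\,G_{i_t}(x_{t-1})+\beta(x_{t-1}-x_{t-2}),\qquad x_{-1}=x_0.\tag{5}$$
The next result uses the standard heavy ball Lyapunov function (Ghadimi et al., 2015; Sebbouh et al., 2021).

**Proposition 3 (Relaxed heavy ball).** *Let $r=\min\{2q,\sqrt q\}$, $\varrho=\frac{1-r}{1+r}$, $\beta=\varrho^2$ and $\alpha=(1-\varrho)^2/q$. Then (5) has $\rho\le\varrho$. If the $f_i$ are convex with a common minimizer $x^\star$, then for all $T$,*
$$\mathbb E\|x_T-x^\star\|^2\le\frac{1+\beta}{1-\beta}\,\|x_0-x^\star\|^2 .$$

For $s\le1/3$ we have $\varrho=(1-s)/(1+3s)$. This gives a stable speed-up that tends to $4$ as $s\to0$. We next study how much more is possible.

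## 4. Theoretical Results

All our bounds are expressed through the semicircle integral
$$\Gamma(v)=\frac4\pi\int_0^v\sqrt{(1-u^2)_+}\,du .$$
This function is concave on $[0,\infty)$, increases strictly on $[0,1]$, and equals $1$ for $v\ge1$. We begin with a bound at a fixed horizon.

**Theorem 4.** *Suppose a linear proximal method has $\epsilon_T\le\epsilon\le1/e$ and $M_T\le M$ for some $T\ge1$. Put $\Lambda=\log(M/\epsilon)$ and $\tau=T\log(1+\eta\mu)$. Then*
$$\log\frac1\epsilon\ \le\ \Lambda\,\Gamma\Big(\pi\sqrt{\frac{\tau}{2\Lambda}}\Big)+\log(9\Lambda).\tag{6}$$

By Proposition 2(a), $M$ can be any bound on the root-mean-square amplification of the initial error over $\mathcal Q_\mu$. If $M$ is fixed and $\epsilon\to0$, then (6) forces the value of $\Gamma$ to approach $1$. This yields the barrier.

**Corollary 5.** *Let $\eta\mu>0$. Every stable linear proximal method satisfies*
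$$\rho\ \ge\ (1+\eta\mu)^{-\pi^2/2}.$$
*A linear proximal method that violates this bound has $\limsup_T(\mathbb E_{n,j}|x_T|)^{1/T}>1$ on one of the problems (4). If it has $\rho\le e^{-c\sqrt{\eta\mu}}$ with $c>0$, then $\gamma\ge\exp\big(c^2/8-c\sqrt{\eta\mu}\big)$.*

Thus, for small $\eta\mu$, square-root acceleration forces exponential divergence at a rate that does not vanish with $\eta\mu$. Since quadratics are a special case, the corollary also limits any contraction factor valid for all $\mu$-strongly convex functions.

To approach the barrier, we run a cascade of SPPA sequences on the same samples. Each sequence passes its residual to the next one.

> **Algorithm 1: Proximal cascade**
>
> **Parameters:** weights $a_0=1,a_1,\dots,a_{N-1}$, with $a_N=0$, and an epoch length $m$.
>
> Start from $x=x_0$ and repeat the following epoch.
>
> 1. Set $u^0=\dots=u^{N-1}=x$.
> 2. Repeat $m$ times:
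>    - Sample $i$, and compute $g^k=G_i(u^k)$ for $0\le k<N$. Put $g^{-1}=0$.
>    - Set $u^k\leftarrow u^k-g^k+g^{k-1}$ for $0\le k<N$.
> 3. Set $x\leftarrow\sum_{k<N}(a_k-a_{k+1})\,u^k$.
>
> The iterate $x_t$ is the value of $x$ after $t$ samples.

The coefficients in step 3 sum to one, so this is a linear proximal method.

**Theorem 6.** *For every $\delta>0$ there are $N$, weights $(a_k)$ and $\theta\in(0,1)$ for which Algorithm 1 has the following properties.*

*(a) For all sufficiently small $\eta\mu$, a suitable epoch length gives $S\ge\pi^2/2-\delta$.*

*(b) For every step size, every epoch length and every problem in $\mathcal Q_\mu$, the distance $\|x_t-x^\star\|$ is nonincreasing along every sequence of samples. With $\bar H=\frac1n\sum_iH_i\succ0$ and $T$ a multiple of $m$,*
$$\mathbb E\|x_T-x^\star\|^2\le\big(1-(1-\theta)\lambda_{\min}(\bar H)\big)^T\|x_0-x^\star\|^2 .$$

Hence the best stable speed-up tends to $\pi^2/2$ as $\eta\mu\to0$. The limit is the same whether we ask only for bounded first moments on the problems (4), or for monotone distances along every sample path on $\mathcal Q_\mu$.

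The next theorem gives the price of exceeding the barrier. For $v\in(0,1]$, let
$$S_v=\frac{\pi^2}{2v^2}\,\Gamma(v),\qquad B_v=\frac{\pi^2}{2v^2}\big(1-\Gamma(v)\big).\tag{7}$$

**Theorem 7.** *Fix $v\in(0,1]$.*

*(a) For every $\eta\mu>0$, each linear proximal method with $B\le B_v$ has $S\le S_v$.*

*(b) For every $\delta>0$ and all sufficiently small $\eta\mu$, Algorithm 1 with suitable parameters has $S\ge S_v-\delta$ and $B\le B_v+\delta$.*

As $v$ decreases from $1$ to $0$, $B_v$ runs through $[0,\infty)$. So (7) is the entire limiting frontier. At high speed it behaves like $B_v\sim S_v^2/8$.

For larger step sizes the conflict disappears, and we can say exactly where.

**Theorem 8.** *If $\eta\mu\ge1/3$, the stable method of Proposition 3 attains the optimal factor $\rho_C$. If $\eta\mu<1/3$, the infimum of $\rho$ over stable linear proximal methods is strictly larger than $\rho_C$.*

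**Remark 9 (Gradient methods).** Replace $G_i$ by $\nabla f_i/L$ in the definition of a linear method. Its run on a problem with Hessians $LH_i$ coincides with the proximal run considered here. Suppose the gradient method is bounded in mean square on all quadratic problems with convex $L$-smooth components and a common minimizer. Corollary 5 with $q=\mu/L<1$ then shows that its contraction factor on quadratics with spectrum in $[\mu,L]$ is at least $(1-\mu/L)^{\pi^2/2}$.

**Remark 10 (Mini-batches).** A linear method that averages $b$ separately sampled proximal updates spends $b$ of our iterations on each step. If it is stable, its speed-up per step is at most $b\pi^2/2$. This agrees with the gain linear in $b$ proved by Garg and Dereziński (2026).

**Remark 11 (Scope).** The lower bounds do not cover data-dependent coefficients, a varying proximal parameter, or additive noise. They also rely on $\eta\|A_i\|$ being unrestricted. Algorithm 1 is analyzed only on quadratics, and its width $N$ depends on $\delta$. It shows sharpness and is not meant as a practical method.

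## 5. Numerical Illustration

Table 2 evaluates the frontier (7). The ratio $B_v/S_v$ is the asymptotic number of digits lost on the worst stochastic problem for each digit gained on deterministic ones.

**Table 2:** Values of the frontier.

| $v$ | 1 | 0.8 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|
| Speed-up $S_v$ | 4.93 | 6.91 | 12.0 | 24.9 | 62.7 |
| Growth exponent $B_v$ | 0 | 0.80 | 7.72 | 54.1 | 431 |
| $B_v/S_v$ | 0 | 0.12 | 0.64 | 2.2 | 6.9 |

For example, a linear method that is 25 times as fast as SPPA must, on some regression problem, diverge more than twice as fast as it converges in the deterministic worst case.

## 6. Conclusion

We determined how much linear momentum schemes can accelerate SPPA while remaining stable on least squares. For $\eta\mu\ge1/3$, they reach the Chebyshev rate. For every $\eta\mu$, their speed-up is at most $\pi^2/2$. As $\eta\mu\to0$, this constant is sharp, and the cost of exceeding it is given by (7). For methods with a single proximal evaluation per sample, our results place the best stable speed-up, as $\eta\mu\to0$, between $4$ and $\pi^2/2$. Its exact value remains open.

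## References

- A. Andreyev, A. Ananthkumar, M. Walden, T. Poggio and P. Beneventano. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108, 2026.
- Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.
- H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*, 29, 2019.
- M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. *ICML*, 2020.
- V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sb. Math.*, 190, 1999.
- G. Dahlquist. A special stability problem for linear multistep methods. *BIT*, 3, 1963.
- O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 2014.
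- S. Garg and M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.
- E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.
- O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 2, 1992.
- R. Kidambi, P. Netrapalli, P. Jain and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ITA*, 2018.
- J. L. Kim, P. Toulis and A. Kyrillidis. Convergence and stability of the stochastic proximal point algorithm with momentum. *L4DC*, 2022. arXiv:2111.06171.
- C. Liu and M. Belkin. Accelerating SGD with momentum for over-parameterized learning. *ICLR*, 2020.
- N. Loizou and P. Richtárik. Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. *Comput. Optim. Appl.*, 77, 2020.
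- H. Mohammadi, M. Razaviyayn and M. R. Jovanović. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920, 2022.
- D. Morwani, A. Meterez, P. Nair and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.
- E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
- F. Schaipp, R. M. Gower and A. Taylor. Step-size stability in stochastic optimization: a theoretical perspective. *ICML*, 2026.
- O. Sebbouh, R. M. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.
- V. Totik. Fast decreasing polynomials via potentials. *J. Anal. Math.*, 62, 1994.
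- G. J. van der Maas. A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.*, 25, 1954.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47, 2019.

---

# Supplementary Material

We translate coordinates so that $x^\star=0$. We use three standard facts.

**(F1) Bernstein's lemma** (Ransford, 1995, Theorem 5.5.7). A polynomial $P$ of degree at most $T$ satisfies $|P(\lambda)|\le e^{T\mathcal G(\lambda)}\max_{[q,1]}|P|$ off $[q,1]$. Here $\mathcal G$ is the Green function of the complement of $[q,1]$ with pole at infinity. It is harmonic on $\mathbb C\setminus[q,1]$, and for real $\lambda<q$,
$$\mathcal G(\lambda)=\log\frac{\sqrt{1-\lambda}+\sqrt{q-\lambda}}{\sqrt{1-\lambda}-\sqrt{q-\lambda}} .$$
In particular, $\mathcal G(0)=-\log\rho_C$, and the derivative along the real axis is $\mathcal G'(0)=-1/\sqrt q$.

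**(F2) Extended maximum principle** (Ransford, 1995, Theorem 3.6.9). Let $\Omega\subset\mathbb C$ be a domain whose boundary contains a segment. Suppose a subharmonic function on $\Omega$ is bounded above and has upper limit at most $0$ at every finite boundary point. Then it is at most $0$ on $\Omega$.

**(F3) Paley–Wiener theorem** (Rudin, 1987, Theorem 19.3). Let $K$ be entire with $|K(\zeta)|\le Ce^{\sigma|\zeta|}$, and let its restriction to $\mathbb R$ lie in $L^1\cap L^2$. Then $\int_{\mathbb R}K(\zeta)e^{-ik\zeta}d\zeta=0$ for all real $k$ with $|k|\ge\sigma$.

## Appendix A. Proofs for Section 3

### Proof of Proposition 1

Consider first a scalar problem, and put $\lambda_t=H_{i_t}$. By induction, each query point of iteration $t$ equals $x_0$ times a polynomial in $\lambda_1,\dots,\lambda_{t-1}$ that is affine in each variable and has constant term $1$. Its residual is $\lambda_t$ times that point. Therefore
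$$x_T=Q_T(\lambda_1,\dots,\lambda_T)\,x_0,\tag{8}$$
where $Q_T$ depends only on the method, is affine in each variable, and has $Q_T(0)=1$.

Set $P_T(\lambda)=Q_T(\lambda,\dots,\lambda)$. A deterministic problem decouples in an eigenbasis of $H_1$, whose eigenvalues can be any numbers in $[q,1)$. This gives the formulas for $x_T$ and $\epsilon_T$. Finally, (F1) at $\lambda=0$ gives $1\le\rho_C^{-T}\epsilon_T$. ∎

### Proof of Proposition 2

On problem (4), $\lambda_t=\bar\lambda\xi_t$, where $\bar\lambda=ns/(1+ns)$ and the $\xi_t$ are independent Bernoulli variables with mean $j/n$.

Fix $n\ge3$ and $\lambda\in\mathbb C$, and put $\zeta=\lambda/\bar\lambda$. Since $Q_T$ is affine in each variable,
$$P_T(\lambda)=\sum_{\xi\in\{0,1\}^T}Q_T(\bar\lambda\xi)\,\zeta^{|\xi|}(1-\zeta)^{T-|\xi|},\qquad|\xi|=\sum_t\xi_t .$$
Let $\nu=|\zeta|/R(\zeta)\in[0,1]$, and choose $j=\lfloor(n-2)\nu\rfloor+1$. Then $1\le j\le n-1$, and
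$$\nu\le\frac{j}{n-2},\qquad1-\nu\le\frac{n-j}{n-2}.$$
Taking absolute values term by term and using (8), we get
$$|P_T(\lambda)|\le\Big(\frac{n\,R(\zeta)}{n-2}\Big)^T\,\mathbb E_{n,j}|x_T| .$$
Since $|\zeta-\lambda|=|\lambda|/(ns)$, we also have $R(\zeta)\le\big(1+\frac2{ns}\big)R(\lambda)$. Hence
$$M_T\le\Big(\frac{n+2/s}{n-2}\Big)^T\max_{1\le j<n}\mathbb E_{n,j}|x_T| .$$
For (a), let $n\to\infty$ with $T$ fixed. For (b), take $T$-th roots, let $T\to\infty$, and then let $n\to\infty$. In both cases we use $\mathbb E|x_T|\le(\mathbb Ex_T^2)^{1/2}$. ∎

### Proof of Proposition 3

Note that $r=\frac{1-\varrho}{1+\varrho}$. Thus $r\le\sqrt q$ gives $\alpha\le(1+\varrho)^2$, and $r\le2q$ gives $\alpha\le2(1-\beta)$.

*Rate.* For $\lambda\in[q,1]$ we have $(1-\varrho)^2\le\alpha\lambda\le(1+\varrho)^2$. So $1+\beta-\alpha\lambda=2\varrho\cos\varphi$ for some real $\varphi$. Solving the recursion gives
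$$P_T(\lambda)=\varrho^T\,\frac{\sin(T+1)\varphi-\varrho\sin T\varphi}{\sin\varphi},$$
understood by continuity when $\sin\varphi=0$. Hence $\epsilon_T\le(2T+1)\varrho^T$.

*Stability.* Define the Moreau envelopes
$$e_i(x)=\min_y\big\{\eta f_i(y)+\tfrac12\|y-x\|^2\big\}-\eta f_i(0),\qquad\bar e=\frac1n\sum_ie_i .$$
Each $e_i$ is convex, with $\nabla e_i=G_i$ and $0\le e_i(x)\le\frac12\|x\|^2$. Firm nonexpansiveness gives $\langle G_i(x),x\rangle\ge\|G_i(x)\|^2$.

Put $z_t=x_t+\frac\beta{1-\beta}(x_t-x_{t-1})$, $h=\frac\alpha{1-\beta}\le2$ and $c=\frac{2h\beta}{1-\beta}$. Then $z_{t+1}=z_t-hg$ with $g=G_{i_{t+1}}(x_t)$, so
$$\|z_{t+1}\|^2\le\|z_t\|^2-h(2-h)\|g\|^2-c\,\langle g,x_t-x_{t-1}\rangle .$$
The conditional mean of $g$ is $\nabla\bar e(x_t)$. By convexity of $\bar e$, the quantity $\mathbb E[\|z_t\|^2+c\,\bar e(x_{t-1})]$ is nonincreasing. Therefore
$$\mathbb E\|z_t\|^2\le\Big(1+\frac c2\Big)\|x_0\|^2\le\frac{1+\beta}{1-\beta}\|x_0\|^2 .$$
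Since $x_t=\beta x_{t-1}+(1-\beta)z_t$, the same bound follows for $x_t$ by induction. ∎

## Appendix B. Proofs for Section 4

This appendix proves the lower bounds. Theorems 6 and 7(b) are proved in Appendix C.

**Lemma 12.** *Let $\sigma,\Lambda>0$. Let $E$ be entire, with $|E(\zeta)|\le Ce^{\sigma|\operatorname{Im}\zeta|}$ on $\mathbb C$ for some $C$, and $|E(\zeta)|\le e^{\Lambda(1-\zeta^2)_+}$ on $\mathbb R$. Then*
$$\sup_{\mathbb R}|E|\le\exp\Big(\Lambda\,\Gamma\Big(\frac{\pi\sigma}{4\Lambda}\Big)\Big).$$

*Proof.* Put $v=\pi\sigma/(4\Lambda)$. The claim is immediate if $v\ge1$, so assume $v<1$. Let $\Omega$ be the plane with the two real rays $|\zeta|\ge\sqrt{1-v^2}$ removed. Using the principal square root, define
$$U(\zeta)=\frac{4\Lambda}\pi\int_0^v\operatorname{Re}\sqrt{1-u^2-\zeta^2}\ du .$$
For $\zeta\in\Omega$ the argument of the root avoids $(-\infty,0]$, so $U$ is harmonic on $\Omega$.

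The function $\operatorname{Re}\sqrt w=\sqrt{(|w|+\operatorname{Re}w)/2}$ is continuous on $\mathbb C$ and does not decrease when a positive number is added to $w$. Hence $U$ is continuous, and
$$U(\zeta)\ge\frac{4\Lambda v}\pi\operatorname{Re}\sqrt{-\zeta^2}=\sigma|\operatorname{Im}\zeta| .$$
On $\partial\Omega$ we have $1-\zeta^2\le v^2$. There the integral is the area of a quarter disc, and $U(\zeta)=\Lambda(1-\zeta^2)_+$.

Thus $\log|E|-U$ is subharmonic and bounded above on $\Omega$, and is at most $0$ on $\partial\Omega$. By (F2), $|E|\le e^U$ everywhere. For real $\zeta$ we have $U(\zeta)\le U(0)=\Lambda\Gamma(v)$. ∎

### Proof of Theorem 4

*Step 1: a change of variables.* For every $z\in\mathbb C$,
$$R(1-e^{-z})=|e^{-z}|\,\big(|e^z-1|+1\big)\le e^{|z|-\operatorname{Re}z}.$$
Define the entire function
$$\Phi(w)=e^{-w^2/\Lambda}\,P_T\big(1-e^{-w^2/T}\big),$$
and note that $\Phi(0)=1$ and $\Lambda\ge1$. For $w=x+iy$ we have $|w^2|-\operatorname{Re}w^2=2y^2$. So $M_T\le M$ gives
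$$|\Phi(x+iy)|\le M\,e^{(2+1/\Lambda)y^2-x^2/\Lambda}.\tag{9}$$
For real $x$ with $x^2\ge\tau$, the point $1-e^{-x^2/T}$ lies in $[q,1]$, so
$$|\Phi(x)|\le\epsilon\,e^{-x^2/\Lambda}.\tag{10}$$

*Step 2: the Fourier transform.* Put $k=\sqrt{8\Lambda+4}$ and $D=\epsilon\sqrt{\pi\Lambda}$. For real $\zeta$, let
$$\Psi(\zeta)=\int_{\mathbb R}\Phi(x)e^{-ik\zeta x}\,dx .$$
By (9), we may move the contour to the line $y=-k\zeta/(4+2/\Lambda)$. This gives
$$|\Psi(\zeta)|\le M\sqrt{\pi\Lambda}\,e^{-\Lambda\zeta^2}=D\,e^{\Lambda(1-\zeta^2)}.\tag{11}$$

Let $E(\zeta)$ be the same integral taken over $|x|\le\sqrt\tau$ only. It is entire, and is bounded by a multiple of $e^{\sigma|\operatorname{Im}\zeta|}$ with $\sigma=k\sqrt\tau$. By (10), $|E-\Psi|\le D$ on $\mathbb R$. Hence $E/(2D)$ satisfies the hypotheses of Lemma 12.

Put $v=\pi\sqrt{\tau/(2\Lambda)}$. Then
$$\frac{\pi\sigma}{4\Lambda}=v\sqrt{1+\frac1{2\Lambda}}\le v\Big(1+\frac1{4\Lambda}\Big).$$
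Since $\Gamma$ is concave with $\Gamma(0)=0$ and $\Gamma\le1$, we get $\Lambda\Gamma(\pi\sigma/(4\Lambda))\le\Lambda\Gamma(v)+\frac14$. The lemma now yields
$$\sup_{\mathbb R}|\Psi|\le3D\,e^{\Lambda\Gamma(v)+1/4}.\tag{12}$$

*Step 3: inversion.* We use (12) on $[-1,1]$ and (11) elsewhere. Since $\int_{|\zeta|>1}e^{\Lambda(1-\zeta^2)}d\zeta\le1/\Lambda\le1$,
$$1=\Phi(0)\le\frac k{2\pi}\int_{\mathbb R}|\Psi|\le\frac{kD}{2\pi}\big(6e^{1/4}+1\big)e^{\Lambda\Gamma(v)}\le9\Lambda\epsilon\,e^{\Lambda\Gamma(v)} .$$
The last step uses $k\le\sqrt{12\Lambda}$, which gives $kD/(2\pi)\le\Lambda\epsilon$. Taking logarithms proves (6). ∎

### Proof of Corollary 5 and Theorem 7(a)

We may assume $S>0$. By Proposition 1, $S$ is finite. Define $B^\circ$ by $\limsup_TM_T^{1/T}=(1+s)^{B^\circ}$. Proposition 2(b) gives $0\le B^\circ\le B$.

Take $0<S'<S$ and a finite $B'>B^\circ$. For all large $T$, Theorem 4 applies with $\epsilon=e^{-S'\tau}$ and $M=e^{B'\tau}$. Dividing (6) by $\Lambda$ and letting $T\to\infty$ gives
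$$\frac{S'}{S'+B'}\le\Gamma\Big(\frac\pi{\sqrt{2(S'+B')}}\Big).\tag{13}$$
By continuity, (13) holds for all $0<S'\le S$ and all finite $B'\ge B^\circ$.

Suppose $B^\circ\le B_v$ and $S>S_v$. Then $S+B_v>\pi^2/(2v^2)$, and (13) gives
$$\frac S{S+B_v}<\Gamma(v)=\frac{S_v}{S_v+B_v}\le\frac S{S+B_v}.$$
This contradiction proves Theorem 7(a).

The case $v=1$ shows that $S>\pi^2/2$ forces $B^\circ>0$. By Proposition 2(b), the method then diverges exponentially on one of the problems (4). This proves the first two claims of Corollary 5.

For the last claim we may assume $B<\infty$. Inserting $\Gamma(v)\le4v/\pi$ in (13) gives $B\ge S'^2/8-S'$. Take $S'=c\sqrt s/\log(1+s)$ and use $\log(1+s)\le s$ to obtain $\log\gamma\ge c^2/8-c\sqrt s$. ∎

### Proof of Theorem 8

If $s\ge1/3$, then $q\ge1/4$ and $r=\sqrt q$ in Proposition 3. Together with Proposition 1, this gives $\rho=\rho_C$.

Now let $s<1/3$, so that $q<1/4$. Define
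$$\Delta(\lambda)=\mathcal G(\lambda)-\mathcal G(0)-\log R(\lambda).$$
As $b\downarrow0$, we have $\Delta(-b)=(q^{-1/2}-2)b+O(b^2)$. Fix $b\in(0,q)$ with $\Delta(-b)>0$. Let $d_0$ be the average of $\Delta_+$ over the circle $|\lambda|=b$. It is positive and depends only on $q$.

Take a stable method and any $d>\log(\rho/\rho_C)\ge0$. For large $T$, (F1) and Proposition 2(b) give, on this circle,
$$\frac1T\log|P_T|\le d+\min\{\mathcal G-\mathcal G(0),\ \log R\}=d+\mathcal G-\mathcal G(0)-\Delta_+ .$$
Average over the circle. The left side is subharmonic and vanishes at $0$, while $\mathcal G$ is harmonic on the disc. We obtain $0\le d-d_0$. Hence $\rho\ge e^{d_0}\rho_C$. ∎

## Appendix C. Derivation of Algorithm 1

### One epoch

**Lemma 13.** *On a problem in $\mathcal Q_\mu$, let one epoch of Algorithm 1 map $x$ to $x'$.*

*(a) If the problem is deterministic, then $x'=P(H_1)x$, where*
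$$P(\lambda)=\sum_{k<N}a_k\binom mk\lambda^k(1-\lambda)^{m-k}.$$

*(b) For every sequence of samples, $\|x'\|\le\|x\|\sum_{k<N}|a_k|$.*

*(c) Suppose $\theta\in(0,1)$ and, for all real $\varphi$,*
$$\chi(\varphi):=1+2\sum_{k=1}^{N-1}a_k\theta^{-k/2}\cos k\varphi\ \ge0 .$$
*Then $\|x'\|\le\|x\|$ for every sequence of samples, and $\mathbb E\|x'\|^2\le\big(1-(1-\theta)\lambda_{\min}(\bar H)\big)^m\|x\|^2$.*

*Proof.* For $\omega\in\mathbb C$, let
$$W(\omega)=(I-H_{i_m}+\omega H_{i_m})\cdots(I-H_{i_1}+\omega H_{i_1})\,x=\sum_kw_k\omega^k .$$
Applying one more factor replaces $w_k$ by $w_k-H_iw_k+H_iw_{k-1}$. So the partial sums $w_0+\dots+w_k$ obey the same recursion as $u^k$, and they also start at $x$. Summation by parts gives $x'=\sum_{k<N}a_kw_k$. This proves (a).

For $\lambda\in[0,1]$, convexity gives $|1-\lambda+\omega\lambda|^2\le1-(1-|\omega|^2)\lambda$. By the spectral theorem, for all $y\in\mathbb C^p$,
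$$\|(I-H_i+\omega H_i)y\|^2\le\|y\|^2-(1-|\omega|^2)\,y^*H_iy .\tag{14}$$
Thus $\|W(\omega)\|\le\|x\|$ for $|\omega|\le1$. Cauchy's estimate gives $\|w_k\|\le\|x\|$, which proves (b).

For (c), comparing Fourier coefficients shows that
$$x'=\frac1{2\pi}\int_0^{2\pi}W\big(\sqrt\theta e^{i\varphi}\big)\,\chi(\varphi)\,d\varphi .$$
Here $\chi/(2\pi)$ is a probability density. Both claims follow from Jensen's inequality and (14) with $|\omega|^2=\theta$, taking conditional expectations one factor at a time for the second. ∎

### Choice of the weights

Fix $v\in(0,1]$, $\theta\in(0,1)$ and an integer $J\ge2$. We will then take a parameter $\Lambda$ large, then $N$ large, and finally $s$ small.

*Step 1: a band-limited kernel.* For $1\le j\le J-1$, put $r_j=\sqrt{1-(jv/J)^2}>0$. For real $\zeta$, define
$$\psi(\zeta)=\frac{4v}{\pi J}\sum_{j=1}^{J-1}\sqrt{(r_j^2-\zeta^2)_+},\qquad\bar\psi(\zeta)=\frac4\pi\int_0^v\sqrt{(1-u^2-\zeta^2)_+}\,du .$$
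The integrand is nonincreasing in $u$ and at most $1$. Hence
$$\bar\psi(\zeta)-\frac4{\pi J}\le\psi(\zeta)\le\bar\psi(\zeta)\le(1-\zeta^2)_+ .\tag{15}$$
In particular, $\psi_0:=\psi(0)$ tends to $\Gamma(v)$ as $J\to\infty$.

Near zero, $\psi(\zeta)=\psi_0-\kappa_0\zeta^2+O(\zeta^4)$ with $\kappa_0>0$. Since $\psi$ is continuous and $\psi(\zeta)<\psi_0$ for $\zeta\ne0$,
$$\kappa_1:=\inf_{0<|\zeta|\le1}\frac{\psi_0-\psi(\zeta)}{\zeta^2}\in(0,\kappa_0].$$

Define the even entire function
$$K(\zeta)=\Big(\frac{\sin\zeta}\zeta\Big)^2\prod_{j=1}^{J-1}\cosh^2\Big(\frac{2v\Lambda}{\pi J}\sqrt{r_j^2-\zeta^2}\Big).$$
Its exponential type is $2+\frac{4v\Lambda}\pi(1-\frac1J)$, which is less than $4v\Lambda/\pi$ for large $\Lambda$. On the real line,
$$0\le K(\zeta)\le\min\{1,\zeta^{-2}\}\,e^{\Lambda\psi(\zeta)}.\tag{16}$$

*Step 2: a nearly Gaussian variable.* Put $Z=\int_{-1}^1K$. On $|y|\le\sqrt\Lambda$, the function $e^{-\Lambda\psi_0}K(y/\sqrt\Lambda)$ is at most $e^{-\kappa_1y^2}$. As $\Lambda\to\infty$, it converges pointwise to $4^{1-J}e^{-\kappa_0y^2}$. By dominated convergence,
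$$\sqrt\Lambda\,Z\,e^{-\Lambda\psi_0}\ \longrightarrow\ 4^{1-J}\sqrt{\pi/\kappa_0}.\tag{17}$$

Let $Y$ have density $K(y/\sqrt\Lambda)/(\sqrt\Lambda Z)$ on $|y|\le\sqrt\Lambda$. By (15)–(17), this density is at most $De^{-\kappa y^2}$ for each of the pairs
$$\text{(I)}\quad(\kappa,D)=\big(1,\ Ce^{\Lambda(1-\psi_0)}\big),\qquad\qquad\text{(II)}\quad(\kappa,D)=(\kappa_1,\ C).$$
Here $C$ does not depend on $\Lambda$, once $\Lambda$ is large.

*Step 3: the weights.* Choose one of the two pairs. Define an entire function $F$ and real numbers $a_k$ by
$$F(z)=e^{-(1-\theta)z}\ \mathbb E\cos\big(\sqrt{8\theta\kappa z}\,Y\big)=e^{-z}\sum_{k\ge0}a_k\frac{z^k}{k!}.\tag{18}$$
Then $a_0=1$.

Put $b=\operatorname{Im}\sqrt z$, so that $2b^2=|z|-\operatorname{Re}z$. Since $Y$ is symmetric,
$$\big|\mathbb E\cos(\sqrt{8\theta\kappa z}\,Y)\big|\le\mathbb E\,e^{\sqrt{8\theta\kappa}\,bY}\le D\sqrt{\pi/\kappa}\ e^{2\theta b^2}.$$
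Therefore $|e^zF(z)|\le D\sqrt{\pi/\kappa}\,e^{\theta|z|}$. Cauchy's estimate on $|z|=k/\theta$, together with $k!\le e\sqrt k\,(k/e)^k$, gives
$$|a_k|\le eD\sqrt{\pi k/\kappa}\ \theta^k\qquad(k\ge1).\tag{19}$$

Next, put
$$z_0=\frac{2v^2\Lambda}{\pi^2\theta\kappa}.$$
For real $z\ge z_0$, the frequency $\sqrt{8\theta\kappa z\Lambda}$ is at least $4v\Lambda/\pi$. By (F3), the integral of $K(\zeta)\cos(\sqrt{8\theta\kappa z\Lambda}\,\zeta)$ over $\mathbb R$ vanishes. By (16), the part over $|\zeta|>1$ has absolute value at most $2$. The part over $[-1,1]$ is $Z$ times the expectation in (18). Hence
$$|F(z)|\le2/Z\qquad(z\ge z_0).\tag{20}$$

*Step 4: from Poisson to binomial weights.* By (19), every large $N$ satisfies $\sum_{k\ge N}|a_k|\le1/Z$. Fix such an $N$, and run Algorithm 1 with the weights $a_0,\dots,a_{N-1}$ and $m=\lceil z_0/q\rceil$.

For each fixed $k$, as $m\to\infty$,
$$\sup_{0\le\lambda\le1}\Big|\binom mk\lambda^k(1-\lambda)^{m-k}-e^{-m\lambda}\frac{(m\lambda)^k}{k!}\Big|\to0 .$$
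Indeed, the convergence is uniform while $m\lambda$ stays bounded, and for $m\ge2k$ both terms are at most $(m\lambda)^ke^{-m\lambda/2}$.

So for small $s$, the polynomial of Lemma 13(a) satisfies $|P(\lambda)-F(m\lambda)|\le2/Z$ on $[0,1]$. By (20), $|P|\le4/Z$ on $[q,1]$. Lemma 13 now gives
$$\rho\le(4/Z)^{1/m},\qquad\gamma\le\Big(\sum_k|a_k|\Big)^{1/m}.$$
Since $m\log(1+s)\to z_0$ as $s\to0$, we conclude that
$$\liminf_{s\to0}S\ge\frac{\log(Z/4)}{z_0},\qquad\limsup_{s\to0}B\le\frac{\log\sum_k|a_k|}{z_0}.\tag{21}$$
By (17),
$$\lim_{\Lambda\to\infty}\frac{\log(Z/4)}{z_0}=\frac{\pi^2}{2v^2}\,\theta\kappa\psi_0 .\tag{22}$$

### Proof of Theorem 7(b)

Use pair (I). By (19), $\log\sum_k|a_k|\le\Lambda(1-\psi_0)+O(1)$. As $\Lambda\to\infty$, the first bound in (21) tends to $\frac{\pi^2}{2v^2}\theta\psi_0$. The second has upper limit at most $\frac{\pi^2}{2v^2}\theta(1-\psi_0)$.

For $J$ large and $\theta$ close to $1$, these two numbers are within $\delta/2$ of $S_v$ and $B_v$. It remains to choose $\Lambda$ large, then $N$ large, and then $s$ small. ∎

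### Proof of Theorem 6

Take $v=1$ and use pair (II).

*Speed.* We show that $\liminf_{J\to\infty}\kappa_1\ge1$. Fix $\zeta_0\in(0,1)$. Since $\bar\psi(\zeta)=1-\zeta^2$ on $[-1,1]$, (15) gives
$$\frac{\psi_0-\psi(\zeta)}{\zeta^2}\ge1-\frac4{\pi J\zeta_0^2}\qquad(\zeta_0\le|\zeta|\le1).$$
For $0<|\zeta|\le\zeta_0$, keep only the terms of $\psi_0-\psi(\zeta)$ with $r_j\ge\zeta_0$, and use $r_j-\sqrt{r_j^2-\zeta^2}\ge\zeta^2/(2r_j)$. This gives
$$\frac{\psi_0-\psi(\zeta)}{\zeta^2}\ge\frac2{\pi J}\sum_{j:\,r_j\ge\zeta_0}\frac1{r_j}\ \xrightarrow[J\to\infty]{}\ \frac2\pi\arccos\zeta_0 .$$
Letting $J\to\infty$ and then $\zeta_0\to0$ proves the claim.

Since also $\psi_0\to1$, we can fix $J$ and $\theta$ so that the limit in (22) exceeds $\pi^2/2-\delta/2$. By (21), part (a) then holds for every large $\Lambda$ and every $N$ that is large enough in terms of $\Lambda$.

*Stability.* As $\Lambda\to\infty$, the density of $Y$ converges pointwise to that of $\mathcal N(0,1/(2\kappa_0))$, and it is dominated by $Ce^{-\kappa_1y^2}$. So all moments of $Y$ converge to the Gaussian ones.

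By (18), each $a_k$ is a fixed linear combination of finitely many moments of $Y$. For the Gaussian limit, $e^zF(z)=\exp\big(\theta(1-2\kappa_1/\kappa_0)z\big)$. Therefore
$$a_k\theta^{-k/2}\to c^k,\qquad\text{where}\quad c=\sqrt\theta\,\Big(1-\frac{2\kappa_1}{\kappa_0}\Big),\quad|c|\le\sqrt\theta<1 .$$
For pair (II), the bound (19) does not depend on $\Lambda$. Dominated convergence then gives
$$\sum_{k\ge1}\big|a_k\theta^{-k/2}-c^k\big|\to0 .$$
The limiting cosine series is a Poisson kernel, which is bounded away from zero:
$$1+2\sum_{k\ge1}c^k\cos k\varphi=\frac{1-c^2}{1-2c\cos\varphi+c^2}\ge\frac{1-|c|}{1+|c|}>0 .$$
Hence $\chi\ge0$ once $\Lambda$ and $N$ are large. This condition involves neither $\eta$ nor $m$, so Lemma 13(c), applied to each epoch, proves (b). Finally, $\bar H\succ0$ because $\ker H_i=\ker A_i$ and $\sum_iA_i\succ0$. ∎
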